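# Privacy, Accuracy, and Consistency in Polynomial Time: The Price of Consistent Contingency Table Release

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Barak, Chaudhuri, Dwork, Kale, McSherry and Talwar showed how to release marginals that are private, accurate, and consistent with a non-negative integral table. Their method takes time exponential in the number $d$ of attributes, and they asked for a faster one. Ullman and Vadhan ruled out efficient methods that publish the table. Consistency, however, requires only that the table exist.

We determine what this requirement costs in polynomial time. For every fixed $k\ge2$ we give an efficient $(\epsilon,\delta)$-differentially private mechanism that replaces $\tilde O(d^{k-1/2}/\epsilon)$ rows of the database and publishes the exact $k$-way marginals of the result. Assuming one-way permutations, the exponent $k-1/2$ is optimal. This holds even if the table may be fractional, the mechanism need not know it, and only the two-way marginals must be accurate. If either efficiency or consistency is dropped, the optimal exponent is $k/2$.

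**Keywords:** Privacy, contingency table release, consistency, computational hardness

## 1. INTRODUCTION

A statistical agency wants its published tables to protect individuals, to be close to the truth, and to describe some possible population. It must also be able to compute them. This paper asks how well the four requirements can be met together.

### 1.1 Consistent Release

A database has $n$ rows and $d$ binary attributes. Its contingency table counts the rows of each of the $2^d$ types, and a $k$-way marginal is the projection of this table onto $k$ attributes. We fix $k\ge 2$ and release all marginals of order at most $k$.

Gaussian noise gives error $\tilde O(d^{k/2})$ per cell [9], which is nearly optimal among bounds independent of $n$ [18]. The noisy marginals need not come from any table. Barak et al. [3] restore consistency with a linear program in $2^d$ variables, and leave efficiency as a main open question. Multiplicative weights produces consistent answers with error $0.01n$ from only $\tilde O(\sqrt d)$ rows, again in exponential time [17].

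The efficient methods developed since then give something up. Some drop or relax consistency [26, 12, 21]. Others are accurate only on average over the marginals [5]. In the other direction, Ullman and Vadhan [28], building on [11], showed that if one-way functions exist then no efficient private mechanism outputs a *synthetic database* preserving all two-way marginals.

That theorem does not settle the problem of consistent release. Recovering a table from its marginals is NP-hard [7], so publishing consistent marginals could be much easier than publishing a table. We show that it is, and that it is still strictly harder than publishing noisy ones.

### 1.2 A Formal Statement of the Results

#### 1.2.1 Privacy and Consistency

DEFINITION 1 [10, 9]. *A mechanism $M$ is $(\epsilon,\delta)$-differentially private if $\Pr[M(D)\in E]\le e^\epsilon\Pr[M(D')\in E]+\delta$ for all events $E$ and all databases $D,D'$ differing in one row.*

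DEFINITION 2. *A* release *lists a table of counts for each set of at most $k$ attributes. It is* consistent *if these are the marginals of some $w:\{0,1\}^d\to\mathbb R_{\ge0}$.*

#### 1.2.2 Accuracy in Polynomial Time

THEOREM 1. *Fix $k\ge2$. For $0<\epsilon\le1$ and $0<\delta<1/2$ there is a polynomial-time $(\epsilon,\delta)$-differentially private mechanism with the following property. Its release is always the exact set of marginals of an $n$-row database that differs from the input in at most*
$$T=\frac{d^{\,k-1/2}}{\epsilon}\,\mathrm{polylog}\frac{d}{\epsilon\delta}$$
*rows. In particular the release is consistent with a non-negative integral table, and every cell has error at most $T$.*

The curator computes the modified database but must keep it secret.

The closest earlier result is in Section 4.3 of [3]. It avoids the linear program by adding uniform mass of order $d^{2k}/\epsilon$, and obtains a fractional table with $\delta=0$. The same idea, with Gaussian noise and the bounds of O'Donnell and Zhao [23], would give about $d^k/\epsilon$, still without integrality. Kuperberg, Lovett and Peled [20] prove the existence of integral tables with prescribed marginals, but with a larger polynomial number of rows and no algorithm.

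#### 1.2.3 Optimality

THEOREM 2. *Assume there are one-way permutations secure against polynomial-size circuits. For each $k\ge2$ there is $\alpha>0$ such that the following holds for every $\gamma>0$. Let $n\le\mathrm{poly}(d)$, $\epsilon\le1$ and $\delta\le\epsilon/d^k$, and suppose*
$$n\le d^{\,k-1/2-\gamma}/\epsilon .$$
*Let $M$ be a polynomial-time $(\epsilon,\delta)$-differentially private mechanism. For all large $d$ there is an $n$-row database on which, with probability more than $1/3$, the release of $M$ is inconsistent or errs by more than $\alpha n$ in a two-way cell.*

For constant $\epsilon$ and $\delta=d^{-k-1}$, the best error bound independent of $n$ is therefore as follows, up to factors $d^{o(1)}$.

| | unbounded time | polynomial time |
|---|---|---|
| arbitrary release | $d^{k/2}$ | $d^{k/2}$ |
| consistent release | $d^{k/2}$ | $d^{k-1/2}$ (this paper) |

The theorems also determine the number of rows needed for error $\alpha n$. An efficient consistent mechanism needs $d^{k-1/2\pm o(1)}$ rows, where an inefficient one needs $\tilde O(\sqrt d)$.

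**Remark:** Theorem 2 needs some assumption. If P = NP, one can efficiently find the database whose marginals are nearest to the noisy ones.

### 1.3 Key Steps in the Proofs

**Make the Noise Out of Rows.** As in [3], we add noise to Fourier coefficients. We show that rounded Gaussian noise, plus a fixed offset, is *exactly* the Fourier vector of a small set of rows.

**Build One Column at a Time.** Given the earlier columns, the constraints on the next one are linear. A template of fixed prefixes makes them triangular, so they can be solved in integers by a rounding procedure in the spirit of [19, 2]. The resulting columns are subgaussian, which keeps the later systems well conditioned.

**Hide Clusters in the Data.** The hard database has about $d^{k-1}$ clusters of about $\sqrt d$ rows each. By a fingerprinting argument [6, 13, 25], no cluster can be located privately. Each row carries a proof that it lies in a cluster. As in [28], a PCP lets the two-way marginals check these proofs.

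**Use Consistency Twice.** We cannot extract a forged row as in [28], because the mechanism supplies no rows. Instead, consistency forces an efficiently computable score to be large. The score stays large in an indistinguishable experiment where the clusters are truly random. There we use consistency again to locate a cluster. This step may take exponential time, since no cryptographic secret is needed any longer.

## 2. NOTATION AND PRELIMINARIES

Put $s=k-1$. Constants $C$ and implied constants may depend on $k$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|X\|_t=(\mathbb E\|X\|^t)^{1/t}$ for a random $X$.

### 2.1 The Fourier Lattice

Let $\chi_S(x)=(-1)^{\sum_{l\in S}x_l}$. The *Fourier vector* $f(D)$ has entries $\sum_{x\in D}\chi_S(x)$ for $1\le|S|\le k$. Together with the number of rows it determines the marginals of order at most $k$ [3]. Monomials are given by
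$$x^R:=\prod_{l\in R}x_l=2^{-|R|}\sum_{S\subseteq R}(-1)^{|S|}\chi_S(x).\tag{1}$$
Let $\mathcal L$ be the lattice of vectors $Z$, with the convention $Z_\emptyset=0$, such that $2^{-|R|}\sum_{S\subseteq R}(-1)^{|S|}Z_S$ is an integer for all $|R|\le k$. By (1), $f(D)-f(D')\in\mathcal L$ when $D$ and $D'$ have the same size.

For a real vector $y$, define a random point $\mathrm{Round}(y)\in\mathcal L$ as follows. Visit the sets $S$ in order of their largest element, subsets before supersets. Given the earlier coordinates, the permitted values at $S$ form a coset of $2^{|S|}\mathbb Z$. Round $y_S$ without bias to one of the two adjacent permitted values. For $v\in\mathcal L$, the vectors $\mathrm{Round}(y+v)$ and $\mathrm{Round}(y)+v$ have the same law.

The $j$th *slice* of $Z$ is $Z^{[j]}=(Z_{S\cup\{j\}}:S\subseteq[j-1],\,|S|\le s)$.

### 2.2 Subgaussian Vectors

A random vector $X$ is *$K$-subgaussian* if $\mathbb Ee^{\langle\theta,X\rangle}\le e^{K^2\|\theta\|^2/2}$ for all $\theta$. We use van Handel's strengthening of a comparison theorem of Talagrand.

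THEOREM 3 [29]. *There is an absolute constant $c$ such that $\mathbb EF(X)\le\mathbb EF(cKg)$ for every $K$-subgaussian $X$ and convex $F$, where $g$ is a standard Gaussian vector.*

We also use *dependent rounding* [24]. Given reals with an integer sum, it efficiently rounds each up or down, preserving the sum and each expectation. The probability that a given set of coordinates all go up is at most the product of their probabilities, and likewise for going down. So in a direction whose entries have one sign, the moment generating function is at most that of independent rounding. By Cauchy–Schwarz, the error vector is $O(1)$-subgaussian.

## 3. THE ALGORITHM

Call a random $Z\in\mathcal L$ *tame* if each slice, conditioned on the earlier slices, is $2^{k+2}d^{s/2}$-subgaussian. Most of this section proves the following.

THEOREM 4. *For $0<\beta<1/2$ there are a number $T_0=O(d^{s}\log^{4k}(d/\beta))$, a vector $\mu$, and a randomized polynomial-time algorithm with this property. Given any tame $Z$, with probability at least $1-\beta$ over $Z$ and its coins, it outputs $T_0$ rows whose Fourier vector is exactly $\mu+Z$.*

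### 3.1 A Template for the Rows

For $t\le d$, let $\mathcal T_s(t)$ be the tree of binary strings of length at most $t$ in which every proper prefix has fewer than $s$ ones. Every node that is not a leaf has two children. Order the nodes in preorder, visiting the 1-child before the 0-child. A node $\pi$ with $r$ ones has weight
$$W_s(\pi)=\begin{cases}d^{s-r}&\text{if $\pi$ is empty or ends in 1,}\\ d^{s-r-1}&\text{if $\pi$ ends in 0.}\end{cases}$$
The total weight is at most $(2s+1)d^s$. Let $[\pi]\subseteq\{0,1\}^t$ be the subcube with prefix $\pi$, and let $\mathbb E_\pi$ be the average over it.

The weights are chosen so that later nodes control the variation of a polynomial on each subcube.

LEMMA 1. *There is $\Lambda=O(\log d)$, with $\Lambda\geq 1$, such that for every polynomial $p$ of degree at most $s$ on $\{0,1\}^t$, every $\pi\in\mathcal T_s(t)$, and all $x,x'\in[\pi]$,*
$$(p(x)-p(x'))^2\le\Lambda\sum_{\pi'>\pi}W_s(\pi')\,\mathbb E_{\pi'}p^2 .$$

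PROOF. Write $F$ for the sum on the right. We induct on $s$, the case $s=0$ being trivial. We first claim that for $u\le t$,
$$\max_{[0^u]}p^2\le O(\log d)\sum_{v=u}^{t}d^{s-1}\,\mathbb E_{0^v}p^2.\tag{2}$$
Expand $p$ on $[0^u]$ as $\sum_U p_U\chi_U$. There are $O(d^{s-1})$ terms with $|U|<s$, so their sum has square $O(d^{s-1})\mathbb E_{0^u}p^2$. If $|U|=s$, then $p_U$ is also the coefficient of $\chi_U$ on $[0^v]$ whenever $u\le v<\min U$. Hence
$$\sum_{|U|=s}(\min U-u)\,p_U^2\le\sum_{v\ge u}\mathbb E_{0^v}p^2 .$$
Also $\sum_{|U|=s}1/(\min U-u)=O(d^{s-1}\log d)$. Cauchy–Schwarz gives (2).

Suppose $\pi=0^u$. If $u=t$ there is nothing to prove. Otherwise the terms of (2) with $v>u$ occur in $F$. The term $v=u$ is the average of the terms of $F$ belonging to the two children of $\pi$. This proves the lemma for $\pi$.

Now suppose $\pi=0^{u-1}1\rho$. Write $p(0^{u-1},b,y)=p_0(y)+b\,p_1(y)$, where $\deg p_1\le s-1$. The nodes $0^v$ with $v\ge u$ follow $\pi$, so (2) gives $\max p_0^2\le O(\log d)F$. By induction in $\mathcal T_{s-1}(t-u)$, the squared variation of $p_1$ on $[\rho]$ is at most $O(\log d)$ times
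$$\sum_{\rho'>\rho}W_{s-1}(\rho')\mathbb E_{\rho'}p_1^2\le2\sum_{\rho'>\rho}W_{s-1}(\rho')\big(\mathbb E_{0^{u-1}1\rho'}p^2+\mathbb E_{0^u\rho'}p^2\big).$$
The nodes on the right are distinct, follow $\pi$, and have weight at least $W_{s-1}(\rho')$. So the right side is at most $2F$. □

Let $\ell=\lceil C\log(d/\beta)\rceil$, and let $q=\Theta(\ell^{4k})$ be a multiple of $2^k$, with both constants large. Give each $\pi\in\mathcal T_s(d-1)$ exactly $W_s(\pi)$ *batches* of $q$ rows. These rows begin with $\pi$, and their other entries are to be chosen. Order the batches according to their nodes, and write $\pi(I)$ for the node of batch $I$. Let $T_0$ be the number of rows. Let $\mu$ be their expected Fourier vector if the free entries were uniformly random.

### 3.2 Filling One Column

Suppose $t$ columns are filled, and let $j=t+1$. Write $x_i\in\{0,1\}^t$ for the filled part of row $i$. The *active* rows, whose $j$th entry is free, are those belonging to $\mathcal T_s(t)$. Let $A$ have a column $(\chi_S(x_i))_{S\subseteq[t],|S|\le s}$ for each active row $i$. The inactive rows contribute exactly $\mu^{[j]}$ to slice $j$. So we need signs $z_i=(-1)^{x_{ij}}$ with
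$$Az=Z^{[j]}.\tag{3}$$

For an active batch $I$, define two quadratic forms on polynomials of degree at most $s$, summing over active batches $J$:
$$Q_I(p)=q\sum_{J\ge I}\mathbb E_{\pi(J)}p^2,\qquad\widehat Q_I(p)=\sum_{J\ge I}\sum_{i\in J}p(x_i)^2 .$$
Define $Q_{I+}$ and $\widehat Q_{I+}$ in the same way with $J>I$. The first $t$ columns are *good* if $\widehat Q_I\ge Q_I/2$ for every active $I$.

Call $I$ *closing* if it is the last batch of a leaf of $\mathcal T_s(t)$. Lemma 1 gives, for $x,x'\in[\pi(I)]$,
$$q\,(p(x)-p(x'))^2\le\Lambda Q_{I+}(p),\qquad q\,p(x)^2\le2\Lambda Q_I(p).\tag{4}$$
A batch that is not closing is followed by another batch of the same node, or by batches of both children. Therefore
$$Q_I\le2Q_{I+}\quad\text{if $I$ is not closing.}\tag{5}$$

**Column**$(j)$:

1. Set $z=z^0$, the minimum-norm real solution of (3).
2. For each active batch $I$ in order:
   - (a) Round the numbers $(1-z_i)/2$, $i\in I$, to adjacent integers without bias. Use dependent rounding if $I$ is closing, and independent rounding otherwise. Let $\xi_I$ be the change in $z$.
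   - (b) Restore (3) by the minimum-norm change supported on later batches.

LEMMA 2. *Condition on the earlier slices and coins. Suppose the first $t$ columns are signs, satisfy their equations (3), and are good. Then Column$(j)$ is well defined, and returns an $O(\sqrt\Lambda)$-subgaussian solution $z$ of (3). Each $z_i$ lies in $\{\pm1\}$ except with probability $2e^{-\Omega(q/\Lambda^2)}$.*

PROOF. The root has $qd^s$ rows, so goodness gives $AA^{\top}\succeq\frac12qd^s\,\mathrm{Id}$. Thus $z^0$ exists and is $O(q^{-1/2})$-subgaussian.

*Closing batches have integer sums.* Suppose we reach a closing batch $I$. Let $R$ be the set of ones of $\pi(I)$, and put $x_{ij}=(1-z_i)/2$ for active rows. By (1) and (3), the sum of $x_i^Rx_{ij}$ over all rows is
$$2^{-|R|-1}\sum_{S\subseteq R\cup\{j\}}(-1)^{|S|}(\mu_S+Z_S),\qquad\text{where }\mu_\emptyset=T_0 .$$
This is an integer, because $2^k$ divides $q$ and $Z\in\mathcal L$. Inactive rows and earlier batches contribute integers. Every later node branches off the leaf $\pi(I)$ with a 0 in place of a 1, so its rows have $x_i^R=0$. The rows of $I$ have $x_i^R=1$. Hence $\sum_{i\in I}x_{ij}$ is an integer, dependent rounding applies, and the entries of $\xi_I$ sum to zero.

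*Corrections exist and are short.* By duality, the least squared norm of a correction in step (b) is
$$\sup_p\ \Big(\sum_{i\in I}\xi_{I,i}\,p(x_i)\Big)^2\Big/\ \widehat Q_{I+}(p),\tag{6}$$
where $0/0=0$, and a correction exists exactly when this is finite. If $I$ is not closing, apply Cauchy–Schwarz, the second part of (4), and (5). If $I$ is closing, first subtract from each $p(x_i)$ its value at one row of $I$, and use the first part of (4). In both cases goodness bounds (6) by $O(\Lambda)\|\xi_I\|^2$.

So the whole step adds $U_I\xi_I$ to $z$, for a linear map $U_I$ determined by the earlier columns, with $\|U_I\|^2=O(\Lambda)$.

*Steps are orthogonal.* Let $\mathcal K_I$ be the space of vectors in $\ker A$ supported on batches $J\ge I$. It contains the range of $U_I$. For $J<I$, the range of $U_J$ is orthogonal to $\mathcal K_I$, since its correction has minimum norm. Thus the ranges are mutually orthogonal. If $\Pi_I$ is the projection onto the range of $U_I$, then for every $\theta$,
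$$\sum_I\|U_I^{\top}\theta\|^2\le O(\Lambda)\sum_I\|\Pi_I\theta\|^2\le O(\Lambda)\|\theta\|^2 .$$
Each $\xi_I$ is conditionally $O(1)$-subgaussian. It follows that $z=z^0+\sum_IU_I\xi_I$ is $O(\sqrt\Lambda)$-subgaussian.

*Entries stay in range.* Let $i\in I$, and let $e_i$ be the corresponding unit vector. Orthogonality, duality and (4) give
$$\sum_{J<I}\|\Pi_Je_i\|^2\le\mathrm{dist}(e_i,\mathcal K_I)^2=\sup_p\frac{p(x_i)^2}{\widehat Q_I(p)}\le\frac{4\Lambda}q .$$
So just before $I$ is rounded, $z_i$ is $O(\Lambda/\sqrt q)$-subgaussian. If it then lies in $[-1,1]$, it becomes a sign and is not changed again. □

### 3.3 The Columns Stay Good

The algorithm of Theorem 4 runs Column$(j)$ for $j=1,\dots,d$. It *fails* if the columns so far are not good, or if it produces an entry that is not a sign. For the analysis, fill all remaining columns after a failure with independent signs. By Lemma 2, every column is then $O(\sqrt\Lambda)$-subgaussian conditioned on the past.

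PROOF OF THEOREM 4. Fix $t$ and an active batch $I$. A polynomial with $Q_I(p)=0$ vanishes on all the relevant subcubes. Modulo these polynomials, take a $Q_I$-orthonormal basis, and let $b(x)$ be its vector of values at $x$. Put
$$G=\sum_{J\ge I}\sum_{i\in J}b(x_i)b(x_i)^{\top}-\mathrm{Id}.$$
If $\|G\|\le1/2$ then $\widehat Q_I\ge Q_I/2$.

Regard $G$ as a multilinear polynomial in the free signs, so that it is defined on real arrays too. It has degree at most $2s$. Each monomial involves a single row, so $G$ is affine in each column.

Let $\omega$ be an array of independent signs. Then $G(\omega)$ has mean zero, and $\|b(x_i)\|^2\le2\Lambda/q$ by (4). The matrix Bernstein inequality [27] gives
$$\|G(\omega)\|_\ell=O(\sqrt{\ell\Lambda/q}).$$

Now let $\mathbf z$ be the array produced by the algorithm. The function $\|G\|^\ell$ is convex in each column. Apply Theorem 3 conditionally to each column, from the last to the first. This gives $\|G(\mathbf z)\|_\ell\le\|G(Kg)\|_\ell$, where $g$ is a standard Gaussian array and $K=O(\sqrt\Lambda)$.

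Condition on the magnitudes of the entries of $g$, and let $L=\max(1,K\max|g_{il}|)$. For convex $F$, the quantity $F(a)+F(-a)$ is non-decreasing in $a\ge0$. So raising every magnitude in $Kg$ to $L$ can only increase the $\ell$th moment. For the same reason, $\|G(a\omega)\|_\ell\le\|G(\omega)\|_\ell$ when $|a|\le1$.

The map $a\mapsto G(a\omega)$ is a polynomial of degree at most $2s$ with values in a normed space. Chebyshev's bound on the growth of polynomials, applied to each linear functional, gives $\|G(L\omega)\|_\ell\le(2L)^{2s}\|G(\omega)\|_\ell$. Finally $\|L\|_{2s\ell}=O(\sqrt{\Lambda\ell})=O(\ell)$. Therefore
$$\|G(\mathbf z)\|_\ell=O(\ell^{2s+1}/\sqrt q)\le\frac1{2e}.$$
By Markov's inequality, $\|G(\mathbf z)\|>1/2$ has probability at most $e^{-\ell}$.

Take a union bound over the $O(d^k)$ pairs $(t,I)$, and over the $dT_0$ entries using Lemma 2. The algorithm fails with probability at most $\beta$. Otherwise (3) holds for every column, and the Fourier vector is $\mu+Z$. □

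### 3.4 Algorithmic Recap

The Euclidean sensitivity of $f$ is at most $2d^{k/2}$. So Gaussian noise of standard deviation $\sigma=\Theta(d^{k/2}\sqrt{\log(1/\delta)}/\epsilon)$ gives $(\epsilon,\delta/2)$-differential privacy [9]. This noise is too large to be tame, so we write it in binary.

Let $H\ge0$ be the least integer with $\sigma/2^H\le d^{s/2}$. Put $\beta=\delta/(10(H+1))$ and $T=(2^{H+1}-1)T_0$. If $n\le T$ we release the marginals of $n$ zero rows. Otherwise we run the following.

**Marginals**$(D)$:

1. Draw $g\sim N(0,\sigma^2\mathrm{Id})$. For $0\le h\le H$ let $Z^{(h)}=\mathrm{Round}(2^{-h}g)$, using independent coins.
2. Let $E^{(H)}=Z^{(H)}$, and let $E^{(h)}=Z^{(h)}-2Z^{(h+1)}$ for $h<H$.
3. Apply Theorem 4 to each $E^{(h)}$, and take $2^h$ copies of the resulting rows. If any call fails, take $T$ zero rows in total instead.
4. Replace the last $T$ rows of $D$ by these rows, and return the exact marginals.

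PROOF OF THEOREM 1. Since $2^H=O(\sqrt{d\log(1/\delta)}/\epsilon)$, the number $T$ is as claimed. It remains to prove privacy.

Reveal the coordinates of $g$ and of all the $Z^{(h)}$ in the order used by Round. For $h<H$, the coordinates of $E^{(h)}$ are martingale differences bounded by $3\cdot2^k$. Each coordinate of $E^{(H)}$ is a fresh Gaussian of variance at most $d^s$, plus a martingale difference bounded by $2^k$. So each $E^{(h)}$ is tame, and step 3 fails with probability at most $\delta/10$.

Let $D'$ be the retained rows, and let $D_0$ consist of $n-T$ zero rows. We have $\sum_h2^hE^{(h)}=Z^{(0)}$. So, barring failure, the released Fourier vector is
$$f(D')+(2^{H+1}-1)\mu+\mathrm{Round}(g).$$
This expression has the same law as
$$f(D_0)+(2^{H+1}-1)\mu+\mathrm{Round}\big(f(D')-f(D_0)+g\big),$$
which is a post-processing of the Gaussian mechanism.

The linear algebra is over rationals of polynomial length. Sampling with polynomially many bits adds at most $\delta/100$ in total variation. Our mechanism is thus within $0.11\delta$ of an $(\epsilon,\delta/2)$-private one, and $\delta/2+(1+e)\,0.11\delta<\delta$. □

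## 4. THE LOWER BOUND

The first $m$ attributes of a row will be its *payload*, viewed as a point of $\{\pm1\}^m$. We write $\odot$ for the coordinatewise product. There will be $N$ clusters of $r$ payloads each, where
$$N=\lfloor m^{k-1}/\log m\rfloor,\qquad r=\lfloor\sqrt m/\log^3m\rfloor .$$

### 4.1 A Score of Degree $k$

Let $\psi(z)$ be the average of $\prod_{l\in S}z_l$ over the $k$-subsets $S$ of $[m]$. Comparing sampling with and without replacement gives
$$\Big|\psi(z)-\Big(\tfrac1m\sum\nolimits_lz_l\Big)^k\Big|\le k^2/m.\tag{7}$$
Given *centers* $c_1,\dots,c_N\in\{\pm1\}^m$, define the score $P(x)=\sum_j\psi(x\odot c_j)$.

LEMMA 3. *There are $C_0,\eta,\theta>0$, depending only on $k$, such that each of the following holds with probability $1-o(1)$.*

*(a) If the entries of the centers are $2km$-wise independent uniform signs, then $|P|\le C_0$ everywhere, and $P\ge0.95$ within Hamming distance $2\eta m$ of any center.*

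*(b) If the entries are fully independent uniform signs, then every $x$ with $P(x)>0.9$ has $|\langle x,c_j\rangle|\ge\theta m$ for some $j$.*

PROOF. Let $Y_1,\dots,Y_N$ be independent copies of $Y=m^{k/2}\psi(z)$, with $z$ uniform. Then $\mathbb EY=0$, and Bonami's hypercontractive inequality gives $\|Y\|_t\le Ct^{k/2}$. For even $t$,
$$\mathbb E\Big(\sum_jY_j\Big)^t\le\sum_{b\le t/2}\binom Nb\sum_{\substack{t_1+\dots+t_b=t\\t_i\ge2}}\frac{t!}{\prod t_i!}\prod_i(Ct_i^{k/2})^{t_i}\le C'^{\,t}\sum_{b\le t/2}(Nt)^b\,t^{k(t-2b)/2}.$$
The last step uses that there are at most $2^t$ compositions of $t$, together with
$$\binom Nb\le e^{2t}(N/t)^b,\qquad\frac{t!}{\prod t_i!}\le\frac{(et)^t}{\prod t_i^{t_i}},\qquad\prod t_i^{t_i}\le4^tt^{t-2b}.$$
So $\|\sum_j Y_j\|_t=O(\sqrt{Nt}+t^{k/2})$. For even $t\le2m$ this gives
$$\Big\|m^{-k/2}\sum\nolimits_jY_j\Big\|_t\le C(t/m)^{k/2}+o(1).\tag{8}$$

(a) Fix $x$ and take $t=2m$. The polynomial $P(x)^t$ has degree at most $2km$ in the entries of the centers, so (8) bounds $\|P(x)\|_t$ by a constant. For a suitable $C_0$ we get $\Pr[|P(x)|>C_0]\le4^{-m}$. Now take a union bound over $x$.

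Next let $x=c_j\odot e$, where $e$ has at most $2\eta m$ minus signs. For small $\eta$, the $j$th term of $P(x)$ is at least $0.98$ by (7). The sum of the other terms has degree $2k$ in the entries. Under full independence it is distributed as in (8), with $N-1$ terms. Take an even $t\approx\tau m$, with $\tau$ a constant small enough that (8) is at most $0.01$. The sum then exceeds $0.02$ in absolute value with probability at most $2^{-t}$. For small $\eta$ there are at most $2^{t/2}$ pairs $(j,e)$, which proves (a).

(b) First let $k\ge3$. By (7), if all $|\langle x,c_j\rangle|<\theta m$ then all $m^{k/2}\psi(x\odot c_j)$ are at most $B=2\theta^km^{k/2}$. So it suffices to bound sums of $Y'=Y\mathbf 1[Y\le B]$.

The moment bounds give $\mathbb Ee^{2c|Y|^{2/k}}\le2$ for some $c=c(k)>0$. Put $\nu=cB^{2/k-1}$, so that $\nu Y'\le c|Y|^{2/k}$. Since $\mathbb EY'\le0$,
$$\mathbb Ee^{\nu Y'}\le1+\nu^2\,\mathbb E\big[Y^2e^{c|Y|^{2/k}}\big]\le e^{C\nu^2}.$$
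Here $\nu m^{k/2}=\Theta(\theta^{2-k}m)$ and $N\nu^2=o(m)$. For small $\theta$ we obtain $\Pr[\sum_jY_j'>0.9m^{k/2}]\le e^{-m}$. A union bound over $x$ finishes this case.

Now let $k=2$. Let $B$ be the matrix with rows $c_j$ and columns $B_l$. If $P(x)>0.9$ then $\|Bx\|\ge0.9m$. If also all $|\langle x,c_j\rangle|<\theta m$, the unit vector $v=Bx/\|Bx\|$ satisfies
$$\max_j|v_j|\le2\theta,\qquad\sum_l|\langle v,B_l\rangle|\ge\langle v,Bx\rangle\ge0.9m .$$
For a fixed unit vector with such small entries, the Berry–Esseen theorem gives $\mathbb E|\langle v,B_l\rangle|\le\sqrt{2/\pi}+O(\theta)<0.85$. By symmetrization and contraction,
$$\mathbb E\sup_{\|v\|\le1}\sum_l\big(|\langle v,B_l\rangle|-\mathbb E|\langle v,B_l\rangle|\big)\le2\sqrt{mN}=o(m).$$
So such an $x$ exists with probability $o(1)$. □

### 4.2 Clusters Cannot Be Located Privately

Put $a=\eta/2$. To draw a *cluster*, choose $p\in[-1,1]^m$ with independent coordinates of density proportional to $(1-p_l^2)^{a-1}$. Then draw the center $c$ and the members $u_1,\dots,u_r$ independently from the product distribution on $\{\pm1\}^m$ with mean $p$.

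The center is uniform. By symmetry, it is independent of the *offsets* $e_i=c\odot u_i$. The coordinates of any one offset are independent, and each is $-1$ with probability $a/(2a+1)<\eta/2$.

We need a fingerprinting bound strong enough for a union bound over all $N$ clusters.

LEMMA 4. *Let a $(1,\delta')$-differentially private algorithm, not necessarily efficient, map $u_1,\dots,u_r$ to a set $X\subseteq\{\pm1\}^m$ of size at most $m^k+1$. Then*
$$\Pr\big[\,|\langle x,c\rangle|\ge\theta m\text{ for some }x\in X\,\big]\le m^{-\omega(1)}+\sqrt m\,\delta'.$$

PROOF. Let $\kappa=(\log^2m)/m$. For $y\in\{\pm1\}^m$ define
$$h_X(y)=\min\Big(1,\ \max_{x\in X}e^{\kappa(|\langle x,y\rangle|-\theta m)}\Big),$$
with $h_\emptyset=0$. Extend $h_X$ multilinearly to $[-1,1]^m$. Flipping one sign changes $h_X$ by a factor of at most $e^{2\kappa}$, so $|\partial_lh_X|\le2\kappa h_X$ throughout the solid cube.

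Let $F(t)=\mathbb E\,h_X(tp)$. Given $p$, the center is independent of $X$, so the probability in question is at most $F(1)$. Also
$$F(0)\le2(m^k+1)\,e^{\kappa^2m/2-\kappa\theta m}=m^{-\omega(1)}.$$

The posterior mean of $p_l$ given the members is $\sum_iu_{il}/(r+2a)$. So $2ap_l$ and $\sum_i(u_{il}-p_l)$ have the same posterior mean; this is the fingerprinting identity for Beta priors [25]. For fixed $X$, the derivative $\partial_lh_X(tp)$ does not involve $p_l$. Hence
$$F'(t)=\sum_l\mathbb E[p_l\,\partial_lh_X(tp)]=\frac1{2a}\sum_{i=1}^r\mathbb E\langle u_i-p,\nabla h_X(tp)\rangle .$$

Each inner product is at most $4\kappa m$. Let $X'$ be the output when $u_i$ is replaced by a fresh sample. Given $p$ and $X'$, the variable $\langle u_i-p,\nabla h_{X'}(tp)\rangle$ has mean zero and standard deviation at most $2\kappa\sqrt m\,h_{X'}(tp)$. Moreover $(X',p)$ has the same law as $(X,p)$. Applying privacy to the positive part of the inner product gives
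$$F'(t)\le\frac r{2a}\big(2e\kappa\sqrt m\,F(t)+4\kappa m\delta'\big)\le\frac{e}{a\log m}\big(F(t)+\sqrt m\,\delta'\big).$$
For large $m$, integration yields $F(1)\le2F(0)+\sqrt m\,\delta'$. □

### 4.3 Certifying the Rows

One-way permutations give pseudorandom generators, pseudorandom functions, and perfectly binding non-interactive commitments [16]. They also give the following proof system. Here $\lambda$ is the security parameter, and indistinguishability is against polynomial-size circuits.

THEOREM 5 [14; 16, §4.10]. *For any NP relation with statements of length $\mathrm{poly}(\lambda)$, there is a non-interactive proof system with a uniform reference string $\sigma$ of length $L=\mathrm{poly}(\lambda)\geq\lambda$ and a polynomial-time verifier, such that:*

1. *The prover produces an accepted proof in polynomial time, given a witness and the preimages of the blocks of $\sigma$ under the permutation.*
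2. *For all but a $2^{-\lambda}$ fraction of strings $\sigma$, no false statement has an accepted proof.*
3. *Any two witnesses for a fixed statement give indistinguishable pairs $(\sigma,\mathrm{proof})$.*

We need many more reference strings than fit in a row. We derive them from a short seed by a Nisan–Wigderson design [22]. Designs were used for a related purpose in [1].

Take a field $\mathbb F$ of size $\Theta(L)$ with distinct elements $a_1,\dots,a_L$. The *seed* is a uniform bit array indexed by $\mathbb F^2$. Suppose there are at most $\lambda^\Delta$ proofs, for a constant $\Delta$. Identify each proof index with a distinct polynomial $\nu$ of degree less than $\Delta$. Let $\sigma_\nu$ consist of the seed bits at the positions $(a_t,\nu(a_t))$.

LEMMA 5. *Suppose the statements, two witnesses for each, and any side information are independent of the seed. Then the seed and all proofs made with the first witnesses are indistinguishable from the seed and all proofs made with the second.*

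PROOF. Change one witness at a time, say at index $\nu$. By averaging, fix the statements, the witnesses, the side information, and the seed outside $\sigma_\nu$. Every other reference string then depends on fewer than $\Delta$ bits of $\sigma_\nu$. So all the preimages needed for the other proofs fit in a polynomial-size table. A circuit holding this table completes $(\sigma_\nu,\mathrm{proof})$ to the entire hybrid, and part 3 of Theorem 5 applies. □

To make proofs visible to two-way marginals, we use short PCPs of proximity.

THEOREM 6 [4, 8]. *For each $\zeta>0$ there are $\rho>0$ and a polynomial-time map from circuits of size $S$ to 3-CNF formulas of size $S^{1+o(1)}$, whose variables include the circuit's inputs, such that the following hold. Every accepted input extends in polynomial time to a satisfying assignment. An assignment whose input part has relative distance at least $\zeta$ from all accepted inputs violates at least a $\rho$ fraction of the clauses.*

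COROLLARY 1. *Let $V(u,\mathrm{cert})$ be a circuit of size $S\ge m$, where $u$ is a payload. There is a quadratic polynomial $\Phi\ge0$ on rows of $S^{1+o(1)}$ bits, whose coefficients have absolute sum $O(1)$, such that:*

1. *An accepted pair $(u,\mathrm{cert})$ yields, in polynomial time, a row with payload $u$ and $\Phi=0$.*
2. *If a row's payload is at distance at least $\eta m$ from every accepted payload, then $\Phi\ge\rho$, where $\rho>0$ depends only on $\eta$.*

PROOF. Repeat $u$ until its copies make up at least half of the input, and have the circuit check that they agree. Apply Theorem 6 with $\zeta=\eta/2$, and identify the copies in the formula. Each clause says $b_1b_2b_3=0$ for three literals. Give it a new bit $z$ and the penalty
$$b_1b_2-2b_1z-2b_2z+3z+zb_3 .$$
The minimum of this over $z$ is $b_1b_2b_3$. Let $\Phi$ be the average penalty. □

### 4.4 The Two Experiments

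PROOF OF THEOREM 2. We may assume $\gamma<1$. Suppose that for infinitely many $d$, on every database, the release is both consistent and accurate with probability at least $2/3$. Let $\lambda=\lceil d^{\gamma'}\rceil$ for a small $\gamma'>0$ chosen below. Let $m$ be the largest multiple of $\lambda$ not exceeding $d^{1-\gamma/(2k)}$. Divide $[m]$ into blocks of length $\lambda$.

**The real experiment.** Choose the following independently:

- a key for a pseudorandom function $\mathrm{PRF}:[N]\times[m]\to\{\pm1\}$, together with a commitment to this key;
- a uniform string $v\in\{0,1\}^{2\lambda}$;
- a seed for the reference strings;
- masks $M_1,\dots,M_N\in\{\pm1\}^m$ whose entries are $2km$-wise independent uniform signs.

For the masks, take one bit of each of $Nm$ values of a random polynomial of degree less than $2km$ over a binary field of size $\mathrm{poly}(m)$. By fast multipoint evaluation [15], a circuit of size $m\,\mathrm{polylog}\,m$ computes $M_j$ from $j$.

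The centers are $c_j=M_j\odot\mathrm{PRF}(j,\cdot)$. For each $j$ independently, draw offsets $e_{j1},\dots,e_{jr}$ as in Section 4.2, and put $u_{ji}=c_j\odot e_{ji}$. Condition on every block of every offset having at most $\eta\lambda$ minus signs. By the Chernoff bound this event has probability $1-o(1)$.

For each $j$, $i$ and block, let $b$ be that block of $u_{ji}\odot M_j$. Using a separate $\sigma_\nu$ each time, prove the statement:

> Either $v$ is an output of the length-doubling pseudorandom generator, or the commitment opens to a key for which $b$ is within distance $\eta\lambda$ of this block of $\mathrm{PRF}(j,\cdot)$.

This disjunction is the device of [14]. The witness we use is the opening of the commitment.

The certificate of $u_{ji}$ consists of $j$, $i$ and these proofs. Let $V$ be the circuit that checks certificates. It has size $m\lambda^{C_1}\mathrm{polylog}\,m$, with $C_1$ independent of $\gamma'$. So for small $\gamma'$, Corollary 1 turns each $u_{ji}$ into a row of at most $d$ bits, which we pad with zeros.

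Repeat each row $\lfloor1/\epsilon\rfloor$ times. Since $Nr\lfloor1/\epsilon\rfloor\ge n$ for large $d$, we may take the first $n$ rows as the database. Run the mechanism on it.

Write $P=\sum_SP_S\chi_S$, and let $y_S$ be the Fourier coefficient read from the released table for $S$. Call the release *high* if
$$\sum_SP_S\,y_S>0.9\,y_\emptyset .$$
Given the centers, this can be tested in polynomial time.

**The real release is high.** With probability $1-o(1)$, the string $v$ is not an output of the generator, every $\sigma_\nu$ is sound, and Lemma 3(a) holds. Every payload accepted by $V$ is then within $\eta m$ of a center.

Suppose the release is accurate and consistent with a table $w$. All input rows have $\Phi=0$, so $\sum_xw(x)\Phi(x)=O(\alpha n)$. The total mass of $w$ is at least $(1-4\alpha)n$. By Corollary 1, all but an $O(\alpha/\rho)$ fraction of this mass has its payload within $2\eta m$ of a center. The average of $P$ under $w$ is therefore at least
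$$0.95-O\big((C_0+1)\alpha/\rho\big)>0.9,$$
for a small $\alpha$ depending only on $k$. So the release is high with probability at least $2/3-o(1)$.

**The ideal experiment.** Make five changes in turn.

1. Let $v$ be the output of the generator on a random input.
2. Use that input as the witness in every proof.
3. Commit to zero instead of the key.
4. Replace the pseudorandom function by a random function.
5. Stop conditioning the offsets.

Each changes the probability of a high release by $o(1)$. For the second change this is Lemma 5. The first, third and fourth follow from the security of the generator, the commitment and the function. In those reductions the offsets, the seed and the preimages for all reference strings are fixed as advice, and the rest of the experiment runs in polynomial time. The fifth change has total variation $o(1)$.

The mechanism's guarantee holds on every database, including the ideal one. So the ideal release is consistent with probability at least $2/3$. It is therefore both consistent and high with probability at least $1/3-o(1)$.

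**The ideal release violates privacy.** The ideal clusters are independent copies of the cluster of Section 4.2. They are also independent of the masks, the commitment, the seed and the generator's input. Once those are fixed, the row for $(j,i)$ is a randomized function of $u_{ji}$ alone.

For each consistent release, fix a non-negative table on $\{\pm1\}^m$ with the released payload marginals. By Carathéodory's theorem we may take its support $X$ to have at most $m^k+1$ points. For an inconsistent release let $X=\emptyset$. Thus $X$ is a function of the release alone.

If the release is consistent and high, some $x\in X$ has $P(x)>0.9$. By Lemma 3(b),
$$\Pr\big[\,|\langle x,c_j\rangle|\ge\theta m\text{ for some }j\text{ and some }x\in X\,\big]\ge1/3-o(1).\tag{9}$$

On the other hand, fix $j$ and treat everything outside cluster $j$ as internal randomness. Changing one member changes at most $\lfloor1/\epsilon\rfloor$ rows. By group privacy, $X$ is a $(1,ed^{-k})$-differentially private function of $u_{j1},\dots,u_{jr}$. Lemma 4 and a union bound show that the probability in (9) is at most
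$$N\big(m^{-\omega(1)}+e\sqrt m\,d^{-k}\big)=o(1).$$
This contradicts (9). □

## 5. CONCLUSIONS

Private marginals can be made exactly consistent with a non-negative integral table in polynomial time. Under a standard assumption, the price is a factor of $d^{(k-1)/2\pm o(1)}$ in the error. Integrality does not change this exponent, and neither does requiring the curator to know the table.

Several questions remain. The algorithm uses $\delta>0$, whereas [3] has $\delta=0$, and we have not determined the optimal exponent for pure privacy. The lower bound uses one-way permutations only through commitments, pseudorandomness and Theorem 5, and it would be good to base it on one-way functions. Its last step is inefficient, so it does not cover mechanisms that are only computationally private. Finally, we have made no attempt to optimize the logarithmic factors in Theorem 1, and they would need to be reduced for practical use.
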